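# Which Isotropic Function Classes Approximate the Bayes Risk?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex losses, a linear class of functions on $\mathbb{R}^d$ that is invariant under rigid motions approximates the Bayes risk of all distributions only if it contains all frequencies. We determine what is needed for the non-convex losses of robust learning when $d\ge 2$. For every loss that grows at least logarithmically but sublinearly, the necessary and sufficient condition is that the frequencies be unbounded, however sparse they are. For bounded losses a single non-zero frequency suffices. We obtain a parallel classification for bounded input domains and locate the transitions by sharp integral tests. As an application we characterize the radial kernels for which support vector machines (SVMs) with the ramp loss or the Cauchy loss are universally consistent.

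## 1 Introduction

Let $L$ be a loss and $\mathrm P$ a distribution on $\mathbb{R}^d\times Y$. The risk of a measurable $f:\mathbb{R}^d\to\mathbb{R}$ is
$$\mathcal R_{L,\mathrm P}(f):=\int L(x,y,f(x))\,d\mathrm P(x,y),$$
and its infimum over all such $f$ is the Bayes risk $\mathcal R^*_{L,\mathrm P}$. A method whose outputs lie in a class $F$ can be consistent only if
$$\inf_{f\in F}\mathcal R_{L,\mathrm P}(f)=\mathcal R^*_{L,\mathrm P}.$$
Steinwart, Hush and Scovel [1] call such a class *$(L,\mathrm P)$-rich*. For standard convex losses they identified richness with denseness in $L_p$, $p\ge1$, tested denseness by duality, and verified it for Gaussian kernels on $\mathbb{R}^d$. Duality has since led to spectral criteria for translation invariant kernels [2, 3, 4] and for kernels on symmetric spaces [5].

Robust methods often use losses that grow more slowly than any non-constant convex function. The associated function spaces are not locally convex, and a functional that annihilates $F$ is no longer an obstruction to richness. In this work we find the true obstructions for all linear classes of bounded continuous functions on $\mathbb{R}^d$, $d\geq 2$, that are invariant under rigid motions. They include the reproducing kernel Hilbert space (RKHS) of every continuous radial kernel. Each such class has a set $S\subset[0,\infty)$ of radial frequencies, and the following conditions turn out to be necessary and sufficient for richness.

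| Growth of the loss | All distributions | Compactly supported inputs |
|---|---|---|
| bounded | $S\neq\{0\}$ | $S\ne\{0\}$ |
| at least $\log t$, but $o(t)$ | $S$ is unbounded | $S$ is infinite |
| linear or faster | $S=[0,\infty)$ | $S$ is a set of uniqueness |

For kernels the last row is essentially known [2, 3, 4], and the first row can be deduced from the Runge theorem of Lax and Malgrange [6, 7]. Our main contribution is the middle row together with its exact range. It extends down to growth $(\log\log t)^\beta$ precisely when $\beta>1$ for all distributions, and precisely when $\beta>d-1$ for compactly supported inputs.

The closest earlier results concern $L_p$ with $p<1$ and no rotational symmetry. Shapiro [8] found small sets of characters that span $L_p$ of the circle, and Kozma and Olevskii [9] found sparse spectra that represent all measurable functions. These spectra have to be specially constructed, and Hadamard lacunary ones never work. Aleksandrov [10] gave a spectrum that yields denseness in $L_p(\mathbb{R}^n)$ for small $p$ but not for all $p<1$. We show that under isotropy neither the arithmetic of the spectrum nor the value of $p$ plays any role.

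Section 2 introduces the losses and classes we consider. Section 3 states the results and applies them to SVMs, and Section 4 contains the proofs.

## 2 Preliminaries: Growth of Losses and Spectra of Classes

Throughout, $d\ge2$, $Y\subset\mathbb{R}$ is closed, $B(z,r)$ is a closed ball, and $|A|$ is the Lebesgue measure of a set $A$. A loss is a measurable function $L:\mathbb{R}^d\times Y\times\mathbb{R}\to[0,\infty)$, and it is *continuous* if it is so in its last argument. As in [1], it is a *$\mathrm P$-integrable Nemitski loss* if
$$L(x,y,t)\le b(x,y)+h(|t|) \tag{1}$$
for some $b\in L_1(\mathrm P)$ and some non-decreasing $h:[0,\infty)\to[0,\infty)$.

**Definition 1.** A *gauge* is a continuous, concave, non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *sublinear* if $\psi(t)/t\to0$ as $t\to\infty$. Given a distribution $\mu$ on $\mathbb{R}^d$, a class $F$ is *$\psi$-rich for $\mu$* if it is $(L,\mathrm P)$-rich whenever $\mathrm P$ has input marginal $\mu$ and $L$ is a continuous loss satisfying (1) with $h$ a multiple of $\psi$.

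Gauges are subadditive, so $\int\psi(|f-g|)\,d\mu$ is a metric on the space $L_\psi(\mu)$ of all $f$ with $\int\psi(|f|)\,d\mu<\infty$. A gauge that is not sublinear is comparable to $t$. For $s\ge1$ we put
$$J_s(\psi):=\int_e^\infty\frac{dt}{t\,\log t\;\psi(t)^{1/s}}\,.$$
The substitution $t=\exp\exp u$ shows that, for any $M,A>1$,
$$J_s(\psi)<\infty\iff\sum_{n}\psi\big(M^{A^n}\big)^{-1/s}<\infty. \tag{2}$$
If $\psi$ grows like $(\log\log t)^\beta$, then $J_s(\psi)<\infty$ if and only if $\beta>s$.

*Example 1.* The ramp loss $\min\{1,\max\{0,1-yt\}\}$ and Tukey's biweight loss have bounded gauges. The Cauchy loss $\log(1+(y-t)^2)$ has gauge $\log(1+t)$, and $|y-t|^p$ with $0<p<1$ has gauge $t^p$. The last two gauges are sublinear and have $J_s(\psi)<\infty$ for all $s$. ◁

**Definition 2.** An *isotropic class* is a vector space $F\ne\{0\}$ of bounded continuous real functions on $\mathbb{R}^d$ that is invariant under translations and rotations. Let $\Sigma$ be the closure of the union of the supports of the distributional Fourier transforms $\hat f$, $f\in F$. Then $\Sigma=\{\xi:|\xi|\in S\}$ for a non-empty closed set $S\subset[0,\infty)$, which we call the *spectrum* of $F$.

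We say that $S$ is a *set of uniqueness* if no non-zero entire function of exponential type that is bounded on $\mathbb{R}$ vanishes on $S$.

*Example 2.* A continuous radial kernel $k\ne0$ has the form
$$k(x,x')=\int_{[0,\infty)}\int_{|\theta|=1}e^{ir\langle\theta,x-x'\rangle}\,d\theta\,d\Lambda(r)$$
with a finite measure $\Lambda$. Its RKHS is an isotropic class with $S=\operatorname{supp}\Lambda$. Thus $S=\{0\}$ means that $k$ is constant, and bounded $S$ means that $k$ is band-limited. ◁

*Example 3.* Let $\varphi\ne0$ be a bounded continuous activation function. The networks $\sum_j c_j\varphi(\langle w_j,x\rangle+b_j)$ with unit weight vectors $w_j$ form an isotropic class with $S=\{|s|:s\in\operatorname{supp}\hat\varphi\}$. ◁

## 3 Main Results

We first consider arbitrary distributions on $\mathbb{R}^d$.

**Theorem 1.** *Let $F$ be an isotropic class with spectrum $S$, and let $\psi$ be a gauge.*

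*i) If $\psi$ is bounded, then $F$ is $\psi$-rich for all $\mu$ if and only if $S\ne\{0\}$. The same condition characterizes richness for the classification loss and all $\mathrm P$.*

*ii) If $\psi$ is sublinear and $J_1(\psi)<\infty$, then $F$ is $\psi$-rich for all $\mu$ if and only if $S$ is unbounded. Sufficiency holds for every sublinear $\psi$.*

*iii) If $\psi(t)=t$, then $F$ is $\psi$-rich for all $\mu$ if and only if $S=[0,\infty)$. In this case $F$ is $(L,\mathrm P)$-rich for every $\mathrm P$ and every continuous $\mathrm P$-integrable Nemitski loss.*

The integral condition in *ii)* cannot be weakened:

**Proposition 1.** *If $J_1(\psi)=\infty$, then every isotropic class with $S\supset[0,1]$ is $\psi$-rich for all $\mu$.*

We do not classify the other bounded spectra for unbounded gauges with $J_1(\psi)=\infty$. On bounded input domains, however, such very slowly growing losses can also be treated, under a regularity assumption.

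**Theorem 2.** *Let $F$ be an isotropic class with spectrum $S$, and let $\psi$ be a gauge. Then $F$ is $\psi$-rich for all compactly supported $\mu$ if and only if*

*i) $S\ne\{0\}$, in the case that $J_{d-1}(\psi)=\infty$ and $\sup_{t\ge2}\psi(t^2)/\psi(t)<\infty$;*

*ii) $S$ is infinite, in the case that $J_{d-1}(\psi)<\infty$ and $\psi$ is sublinear;*

*iii) $S$ is a set of uniqueness, in the case that $\psi(t)=t$.*

*If $S$ is a set of uniqueness, then $F$ is $(L,\mathrm P)$-rich for every $\mathrm P$ with compactly supported input marginal and every continuous $\mathrm P$-integrable Nemitski loss.*

The necessary conditions do not depend on exotic losses or distributions. By Lemma 1 below, each is forced by any single distance-based loss that vanishes only at zero and grows at least like $\psi$. Moreover, the counterexamples can be taken noise-free, with an input density.

The proof of sufficiency in Theorem 1 *ii)* needs a substitute for the duality criterion [1, Prop. 1]. The following one applies to every linear class on every probability space.

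**Theorem 3.** *Let $\mu$ be a probability measure, $\psi$ a sublinear gauge, and $F\subset L_\psi(\mu)$ a subspace. Then the following are equivalent:*

*i) $F$ is dense in $L_\psi(\mu)$.*

*ii) Every measurable indicator function is a limit in $L_\psi(\mu)$ of functions $(f_1^2+\dots+f_m^2)^{1/2}$ with $m\ge1$ and $f_1,\dots,f_m\in F$.*

The mean-zero functions on an atomless space show that this fails for $\psi(t)=t$. The advantage of *ii)* is that squares do not see oscillation. High frequencies produce beams whose squared modulus is close to the indicator of a tube. Tubes can then be arranged, as in a Nikodym set, so that they fill a substantial part of a given box and almost nothing outside it.

We now turn to SVMs. Let $k$ be a continuous radial kernel with RKHS $H$. For a sample $T$ of size $n$ with empirical risk $\mathcal R_{L,T}$, let $f_T$ be a measurably chosen minimizer of $\lambda_n\|f\|_H^2+\mathcal R_{L,T}(f)$ over $H$. Consistency means that the risk of $f_T$ converges in probability to the Bayes risk.

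**Corollary 1.** *Suppose that $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*i) The SVM with the ramp loss is classification consistent for all $\mathrm P$ if and only if $k$ is not constant.*

*ii) The SVM with the Cauchy loss is consistent for all $\mathrm P$ with $\mathbb{E}\log(1+y^2)<\infty$ if and only if $k$ is not band-limited.*

*Example 4.* In Example 2 let $\Lambda=\sum_j2^{-j}\delta_{r_j}$, where $r_j\to\infty$ arbitrarily fast. Then $H$ is rich for $|y-t|^p$, for every $p<1$ and every $\mathrm P$ with $\mathbb{E}|y|^p<\infty$. At $p=1$ it fails completely: the proof of Theorem 1 gives a noise-free distribution on which no $f\in H$ does better than $f=0$. ◁

*Example 5.* In Example 3, the activation $\sin$ has $S=\{1\}$. Its networks are rich for classification and all bounded continuous losses, but not for the Cauchy loss, even on a ball. A periodic triangle wave gives richness for all sublinear gauges, but not for the absolute loss. The activation $\tanh$ has $S=[0,\infty)$. ◁

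## 4 Proofs

We start with three reductions. The first follows the pattern of [1, Thms. 3 and 8]. We use [1, Lemma 3], which says that the bounded measurable functions are $(L,\mathrm P)$-rich for every $\mathrm P$-integrable Nemitski loss.

**Lemma 1.** *A vector space $F$ of bounded measurable functions is $\psi$-rich for $\mu$ if and only if it is dense in $L_\psi(\mu)$. Moreover, let $\ell:\mathbb{R}\to[0,\infty)$ be continuous, vanish exactly at $0$, and satisfy $\liminf_{|r|\to\infty}\ell(r)/\psi(|r|)>0$. If $F$ is rich for the loss $\ell(y-t)$ and all noise-free distributions with labels $\pm1$ and marginal $\mu$, then $F$ is dense in $L_\psi(\mu)$.*

*Proof.* Let $g$ be bounded and $f_n\to g$ in $L_\psi(\mu)$. For $L$ as in Definition 1, $L(x,y,f_n(x))$ converges in probability to $L(x,y,g(x))$. It is dominated by the uniformly integrable sequence $b+c\psi(\|g\|_\infty)+c\psi(|f_n-g|)$, so the risks converge. Hence denseness implies richness.

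For every $\varepsilon>0$ there is a $C$ with $\psi(|r|)\le\varepsilon+C\ell(r)$ for all $r$. The assumption on $\ell(y-t)$ therefore puts all measurable $\pm1$-valued functions into the closure of $F$, and these span a dense subspace. Taking $\ell=\psi(|\cdot|)$ gives the remaining implication. □

For an isotropic class $F$, let $W$ be the smallest set of bounded functions that contains $F$ and is closed under pointwise limits of uniformly bounded sequences. It is a translation invariant vector space. By dominated convergence, $W$ lies in the closure of $F$ in $L_\psi(\nu)$ for every finite measure $\nu$. For the same reason, $W$ and $F$ have the same infimal risk for every continuous integrable Nemitski loss. Part *i)* of the next lemma goes back to Beurling [11].

**Lemma 2.** *i) If $\nu$ is a finite complex measure on $\Sigma$, then $\int e^{i\langle\xi,\cdot\rangle}d\nu(\xi)\in W+iW$.*

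*ii) If a smooth function $q$ vanishes on $\Sigma$, then $q^{d+2}\hat f=0$ for all $f\in F$.*

*Proof.* *i).* Let $\xi\in\Sigma$ and $\varepsilon>0$. There are an $f\in F$ and a Schwartz function $\phi$ with $\operatorname{supp}\hat\phi\subset B(\xi,\varepsilon)$ such that $g:=f*\phi\ne0$. Riemann sums show $g\in W+iW$. After translating $g$ and multiplying it by a constant, we have $g(0)=1$ and $\|g\|_\infty\le2$. By Bernstein's inequality, $e^{-i\langle\xi,\cdot\rangle}g$ is $2\varepsilon$-Lipschitz. Letting $\varepsilon\to0$ gives $e^{i\langle\xi,\cdot\rangle}\in W+iW$, and discretizing $\nu$ finishes the proof.

*ii).* Since $f$ is bounded, $\hat f$ has order at most $d+1$. All derivatives of $q^{d+2}$ up to that order vanish on $\operatorname{supp}\hat f$, so [12, Thm. 2.3.3] applies. □

**Lemma 3.** *Let $F$ be an isotropic class, and let $\rho$ be a distribution with $0\in\operatorname{supp}\rho$. If $F$ is dense in $L_\psi(\mu*\rho)$, then it is dense in $L_\psi(\mu)$.*

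*Proof.* Fix $g\in C_c(\mathbb{R}^d)$ and $\varepsilon>0$. Choose $\delta>0$ with $\psi(|g(x+z)-g(x)|)\le\varepsilon$ for all $x$ and all $|z|\le\delta$. Then choose $f\in F$ with
$$\iint\psi\big(|f-g|(x+z)\big)\,d\mu(x)\,d\rho(z)\le\varepsilon\,\rho(B(0,\delta)).$$
For some $|z|\le\delta$ the inner integral is at most $\varepsilon$. Thus $f(\cdot+z)\in F$ is within $2\varepsilon$ of $g$ in $L_\psi(\mu)$. □

In the next proof we improve an approximation by oscillating corrections, an idea familiar for $p<1$ from Aleksandrov's construction of inner functions [13]. The auxiliary functions $u_j$ are in the spirit of Burkholder's method [14].

*Proof (of Theorem 3).* The implication *i)* ⇒ *ii)* follows from $\big||f|-\mathbf 1_A\big|\le|f-\mathbf 1_A|$.

For the converse, let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard normal variables, and write $P_su(t):=\mathbb{E}u(t+s\zeta)$. Let $(s_j)$ run through each of the numbers $1,\frac12,\frac13,\dots$ infinitely often. Define
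$$u_0(t):=\psi(|t|),\qquad u_{j+1}:=\min\{u_j,P_{s_j}u_j\}.$$
By induction, $0\le u_j\le u_0$ and $|u_j(t)-u_j(t')|\le\psi(|t-t'|)$. Let $D(g)$ be the distance from $g$ to $F$ in $L_\psi(\mu)$. We claim that
$$D(g)\le\int u_j(g)\,d\mu\qquad\text{for all }g\in L_\psi(\mu),\ j\ge0. \tag{3}$$

This is clear for $j=0$. Assume it for $j$, fix $g$, and let $A:=\{P_{s_j}u_j(g)<u_j(g)\}$. For $f_1,\dots,f_m\in F$ put $q:=(\sum f_i^2)^{1/2}$ and $f:=s_j\sum\zeta_if_i$. Every realization of $f$ lies in $F$, so
$$D(g)=D(g+f)\le\int u_j(g+f)\,d\mu.$$
For each $x$, the variable $f(x)$ has the law of $s_jq(x)\zeta$. Taking expectations, and using Jensen's inequality with $s_j\mathbb{E}|\zeta|\le1$, we get
$$D(g)\le\int\mathbb{E}u_j(g+s_j\mathbf 1_A\zeta)\,d\mu+\int\psi(|q-\mathbf 1_A|)\,d\mu.$$
The first integral equals $\int u_{j+1}(g)\,d\mu$, and by *ii)* the second can be made arbitrarily small. This proves (3).

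The $u_j$ decrease to a continuous function $u$, which satisfies $u\le P_su$ for $s=1,\frac12,\dots$. For every non-negative test function $\phi$ we therefore have
$$0\le s^{-2}\int(P_su-u)\,\phi\,dt=s^{-2}\int u\,(P_s\phi-\phi)\,dt\longrightarrow\frac12\int u\,\phi''\,dt .$$
Hence $u$ is convex. Since $u(0)=0$ and $0\le u(t)\le\psi(|t|)=o(|t|)$, it follows that $u=0$. Dominated convergence in (3) now gives $D(g)=0$. □

The next lemma is a quantitative form of the phenomenon behind Nikodym sets and Davies' theorem [15]. Constructions by binary digits of this kind are standard for Kakeya sets, see [16].

**Lemma 4.** *For every $n\ge1$ there is a finite sum $a_n$ of indicators of strips in $\mathbb{R}^2$ such that $\int a_n(t,y)\,dy=1$ for all $t$, and such that the sets $A(t):=\{y:a_n(t,y)\ne0\}$ satisfy*

*i) $|A(t)|\le2|t|/n$ for $|t|\ge1$;*

*ii) $A(t)\subset[0,2]$ and $|A(t)|\ge1-4|t|$ for $|t|\le1$.*

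*Proof.* Put $N:=4n$. Let $v_0,\dots,v_N$ move in steps of size $1/n$ from $0$ to $1$, then to $-1$, and then back to $0$. Let $v_j:=0$ for $j>N$. With $c_j:=1+tv_j$ define
$$a_n(t,y):=\sum_{\epsilon\in\{0,1\}^N}\mathbf 1_{[0,2^{-N}]}\Big(y-\sum_{j=1}^N\epsilon_j2^{-j}c_j\Big).$$
Each summand is the indicator of a strip, and the integral over $y$ is $1$. For fixed $t$ let $A_j:=\{\sum_{i>j}\epsilon_i2^{-i}c_i:\epsilon_i\in\{0,1\}\}$. Then $A_N=[0,2^{-N}]$ and $A_0=A(t)$.

*i).* Choose $j\ge1$ with $|v_j+1/t|\le1/n$. For $i\ge j$ we have $|c_i|\le(i-j+1)|t|/n$, and hence $\sum_{i\ge j}2^{-i}|c_i|\le2^{2-j}|t|/n$. So $A_0$ is covered by $2^{j-1}$ intervals of length $2^{2-j}|t|/n$.

*ii).* Now $0\le c_i\le2$, which gives $A_0\subset[0,2]$. From $|c_i-c_j|\le(i-j)|t|/n$ for $i>j$ we also get
$$A_j\subset\big[0,\ 2^{-j}c_j+2^{1-j}|t|/n\big].$$
The two sets in the union $A_{j-1}=A_j\cup(A_j+2^{-j}c_j)$ thus overlap in measure at most $2^{1-j}|t|/n$. Hence $2^{j-1}|A_{j-1}|\ge2^j|A_j|-|t|/n$. Summing over $j=1,\dots,N$ yields the assertion. □

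**Lemma 5.** *If $S$ is unbounded and $\psi$ is sublinear, then $F$ is dense in $L_\psi(\mu)$ for every distribution $\mu$.*

*Proof.* Let $\rho$ have density proportional to $e^{-|x|}$, and put $\sigma:=\mu*\rho$. The density $p$ of $\sigma$ is bounded and satisfies $p(x+z)\le e^{|z|}p(x)$. Let $\mathcal C$ be the closure in $L_{1/2}(\sigma)$ of the finite sums of squares of elements of $W$. It is a translation invariant convex cone.

*Step 1: $\mathcal C$ contains the indicators of tubes.* Fix a unit vector $\theta$ and write $x=y+t\theta$ with $y\in\theta^\perp$. Let $v\in C_c(\theta^\perp)$ and $u(y):=\int v(\eta)e^{i\langle\eta,y\rangle}d\eta$. For large $\kappa\in S$, Lemma 2 shows that
$$f_\kappa(x):=\int v(\eta)\exp\Big(i\langle\eta,y\rangle+it\sqrt{\kappa^2-|\eta|^2}\Big)\,d\eta$$
lies in $W+iW$, so $|f_\kappa|^2\in\mathcal C$. As $\kappa\to\infty$ we have $\sqrt{\kappa^2-|\eta|^2}-\kappa\to0$ uniformly on $\operatorname{supp}v$. Hence $|f_\kappa(x)|^2\to|u(y)|^2$ boundedly and pointwise.

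By Fejér summation, the indicator of a parallelepiped $Q\subset\theta^\perp$ is a bounded almost everywhere limit of such functions $u$. Thus the indicator of the tube $Q+\mathbb{R}\theta$ belongs to $\mathcal C$.

*Step 2: $\mathcal C$ contains all dilates of a non-zero integrable function with compact support.* Extend the functions of Lemma 4 to $\mathbb{R}^d$ by
$$a_n(x):=a_n(x_1,x_2)\,\mathbf 1_{[0,1]^{d-2}}(x_3,\dots,x_d).$$
These are sums of indicators of tubes, so $a_n(\cdot/\delta)\in\mathcal C$ for all $\delta>0$. Let $R:=[-1,1]\times[0,2]^{d-1}$. By Lemma 4, $a_n\to0$ locally in measure outside $R$, while
$$\int_Ra_n\,dx=2,\qquad\int_R\min\{a_n,1\}\,dx\ge\frac14 .$$

Pass to a subsequence that tends to $0$ almost everywhere outside $R$. By Komlós' theorem [17], a bounded sequence in $L_1(R)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function. We thus obtain averages $b_m$ of the $a_n$ that converge almost everywhere on $\mathbb{R}^d$ to an integrable $a\ge0$ supported in $R$. Concavity of $\min\{\cdot,1\}$ and dominated convergence give $\int\min\{a,1\}\,dx\ge\frac14$, so $a\ne0$.

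The function $b_m(\cdot/\delta)$ has integral $\delta^{d-1}$ over each hyperplane $x_1=\text{const}$, and the density of $\rho$ is at most a multiple of $e^{-|x_1|}$. For fixed $\delta$, the sequence $b_m(\cdot/\delta)$ is therefore bounded in $L_1(\sigma)$. By Vitali's theorem it converges in $L_{1/2}(\sigma)$, and so $a(\cdot/\delta)\in\mathcal C$.

*Step 3: conclusion.* Let $a^\delta$ be $a(\cdot/\delta)$ normalized to have Lebesgue integral $1$, and let $0\le g\in C_c(\mathbb{R}^d)$. The convolution $g*a^\delta$ is a Bochner integral of elements of $\mathcal C\cap L_1(\sigma)$, which is a closed convex cone in $L_1(\sigma)$. Hence $g*a^\delta\in\mathcal C$. It converges uniformly to $g$ as $\delta\to0$, so $g\in\mathcal C$. It follows that $\mathcal C$ contains all Borel indicators.

For $q\ge0$ we have $|q-\mathbf 1_A|\le|q^2-\mathbf 1_A|^{1/2}$, and convergence in $L_1(\sigma)$ implies convergence in $L_\psi(\sigma)$ by Jensen's inequality. So $W$ satisfies condition *ii)* of Theorem 3. Thus $W$, and with it $F$, is dense in $L_\psi(\sigma)$, and Lemma 3 completes the proof. □

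For the converse we use the Carleman–Tsuji estimate [18, Thm. III.67]. Let $\Omega\subset\mathbb{C}$ be a domain containing the unit disc. Let $\vartheta(s)$ be the angular length of the longest arc of $\Omega\cap\{|w|=s\}$, with $\vartheta(s):=\infty$ if $\Omega$ contains the whole circle. Then, for $r>4$, Brownian motion started in the unit disc reaches $|w|=r$ before leaving $\Omega$ with probability at most
$$C\exp\Big(-\pi\int_2^{r/2}\frac{ds}{s\,\vartheta(s)}\Big), \tag{4}$$
where $C$ is an absolute constant.

**Lemma 6.** *If $S$ is bounded and $J_1(\psi)<\infty$, then $F$ is not dense in $L_\psi(\mu)$ for some $\mu$ with a positive density.*

*Proof.* By (2), the numbers $m_j:=1/\psi(\exp2^{j/2})$ are summable. Let $\nu$ be the distribution on $\mathbb{R}$ whose density is proportional to $1$ on $[-1,1]$ and to $2^{-j}m_j$ on $2^{j-1}<|t|\le2^j$, $j\ge1$.

Let $f$ be the restriction of an element of $F$ to a line, and let $\kappa:=\max S$. Then $f$ is entire and $|f(w)|\le\|f\|_\infty e^{\kappa|w|}$. We claim that a bound $\int\psi(|f|)\,d\nu\le I$ implies a bound for $|f|$ on the unit disc that depends only on $I$, $\kappa$ and $\psi$. Put
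$$E:=\big\{t\in\mathbb{R}:|t|\ge4,\ |f(t)|\le\exp\sqrt{2|t|}\big\}.$$
If $|t|\ge4$, $2^{j-1}<|t|\le2^j$ and $t\notin E$, then $m_j\psi(|f(t)|)\ge1$. Therefore
$$\int_{\{|t|\ge4\}\setminus E}\frac{dt}{|t|}\le C_\psi I.$$
For $\Omega:=\mathbb{C}\setminus E$ we have $\vartheta(s)\le\pi$ whenever both $s$ and $-s$ lie in $E$. So (4) is at most $C'/r$, where $C'$ depends only on $I$ and $\psi$.

Let $Z$ be the exit point from $\Omega\cap\{|w|<r\}$ of Brownian motion started at $z$, $|z|<1$. Since $\log^+|f|$ is subharmonic,
$$\log^+|f(z)|\le\mathbb{E}\sqrt{2|Z|}+\frac{C'}r\big(\kappa r+\log^+\|f\|_\infty\big).$$
The expectation is bounded independently of $r$, because $\mathbb{P}(|Z|>s)\le C'/s$ for $s>4$. Letting $r\to\infty$ proves the claim.

Now let $\mu$ be the product of $\nu$ with a Gaussian distribution on $\mathbb{R}^{d-1}$. Suppose that $f_n\in F$ converge to $\operatorname{sign}x_1$ in $L_\psi(\mu)$. By Fubini's theorem, a subsequence converges in $L_\psi(\nu)$ on some line parallel to the first axis. By the claim and Montel's theorem, $\operatorname{sign}t$ then agrees almost everywhere near $0$ with an analytic function, which is impossible. □

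*Proof (of Proposition 1).* By Lemma 1 it suffices to approximate real functions $g=\int e^{i\langle\xi,\cdot\rangle}v(\xi)\,d\xi$, where $v$ is smooth, supported in a ball $B(0,\kappa)$, and satisfies $\|v\|_1\le1$. Let $p_N$ be the Taylor polynomial of $g$ at $0$ of degree $N-1$. Then $|g(x)-p_N(x)|\le(e\kappa|x|/N)^N$ on $\mathbb{R}^d$.

Let $\phi$ be the Fourier transform of a smooth even probability density supported in $B(0,1)$, and put $\chi_N(x):=\phi(x/N)^N$. Then $\chi_N\to1$ boundedly and pointwise, so $g\chi_N\to g$ in $L_\psi(\mu)$. The Schwartz function $p_N\chi_N$ has its Fourier transform supported in $B(0,1)$, and hence lies in $W$. Furthermore,
$$|p_N\chi_N-g\chi_N|(x)\le q(x/N)^N,\qquad q(y):=e\kappa|y||\phi(y)|.$$
Choose $M>1$ such that $q\le M$ everywhere and $q\le\frac12$ outside $\{1/M\le|y|\le M\}$. Then
$$\int\psi(|p_N\chi_N-g\chi_N|)\,d\mu\le\psi(2^{-N})+\psi(M^N)\,\mu\{N/M\le|x|\le MN\}.$$
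For $N=2^j$ the measures of these shells are summable, whereas $\sum_j1/\psi(M^{2^j})=\infty$ by (2). The right-hand side therefore tends to $0$ along a subsequence. □

We next consider finite spectra. Let $Q$ be a non-constant real polynomial, and let $u$ solve $Q(\Delta)u=0$ near $B(x,r)$, where $r\le1$. Interior elliptic estimates and rescaling give $|\nabla u(x)|\le(C/r)\sup_{B(x,r)}|u|$. Derivatives of $u$ are again solutions, so iteration on nested balls yields a constant $C_0=C_0(Q,d)\ge1$ with
$$|\partial^\alpha u(x)|\le(C_0/r)^{|\alpha|}\,|\alpha|!\,\sup_{B(x,r)}|u|. \tag{5}$$
The following proof is Runge's method of moving poles, with step sizes adapted to $\psi$.

**Lemma 7.** *If $S\ne\{0\}$ and $\psi$ is as in Theorem 2 i), then $F$ is dense in $L_\psi(\mu)$ for every compactly supported $\mu$.*

*Proof.* By Lemma 3, with $\rho$ uniform on the unit ball, it suffices to prove denseness in $L_\psi(B)$ for Lebesgue measure on a ball $B=B(0,R)$. Fix $0<\kappa\in S$ and a real radial fundamental solution $\Phi$ of $\Delta+\kappa^2$. It is locally integrable, and $|\Phi(x)|\le C|x|^{-d}$ on bounded sets.

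A solution of $(\Delta+\kappa^2)u=0$ near $B$ is the uniform limit on $B$ of its Fourier–Bessel series. The terms of this series are superpositions of plane waves of frequency $\kappa$, so they lie in $W$. Also, every test function $g$ is the Bochner integral $\int\Phi(\cdot-z)\,(\Delta+\kappa^2)g(z)\,dz$ in $L_1(B)$. It thus suffices to approximate one function $\Phi(\cdot-z)$ in $L_\psi(B)$ by solutions near $B$.

*Parameters.* For small $\eta>0$ put
$$M_n:=\exp(5^n),\qquad w_n:=\eta\,\psi(M_{n+2})^{-1/(d-1)}.$$
Our assumptions give $\sum w_n=\infty$ and $w_{n+1}\le w_n\le\gamma w_{n+1}$, with $\gamma\ge1$ independent of $n$ and $\eta$. Let $D:=4\gamma$ and $K:=2dC_0D^2$. Chebyshev's inequality for polynomials, applied on lines through $x$, gives
$$\sup_{B(x,2\gamma w)}|p|\le D^N\sup_{B(x,w)}|p|\qquad\text{if }\deg p<N. \tag{6}$$
Take $\eta\le1$ so small that $Kw_n\le1$ for all $n$. Since $1/w_n$ grows at most exponentially, there is an $n_0$ such that $M_n\ge\max\{D,\,4/\eta,\,Cw_n^{-d}\}$ for all $n\ge n_0$.

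Put $z_{n_0}:=z$ and $z_{n+1}:=z_n+w_ne_1$. Stop at the first $n_1$ with $|z_{n_1}-z|\ge|z|+R+3$. Then $z_{n_1}$ has distance at least $3$ from $B$, and $\sum_{n_0\le n<n_1}w_n\le|z|+R+4$. In particular, everything takes place in a bounded set independent of $\eta$.

*Moving the source.* Starting from $\nu_{n_0}:=\delta_z$, we construct signed measures $\nu_n$ on $B(z_n,w_n)$ of total variation $\|\nu_n\|\le M_n$. Given $\nu_n$, let $N$ be minimal with $D^N\ge M_n^3$. Since $B(z_n,w_n)\subset B(z_{n+1},2\gamma w_{n+1})$, inequality (6) and the Hahn–Banach theorem give a measure $\nu_{n+1}$ on $B(z_{n+1},w_{n+1})$ that agrees with $\nu_n$ on polynomials of degree less than $N$ and satisfies
$$\|\nu_{n+1}\|\le D^NM_n\le DM_n^4\le M_{n+1}.$$

Let $B_n:=B(z_n,4Kw_n)$ and $x\in B\setminus B_n$. The function $\Phi(x-\cdot)$ is a solution near $B(z_n,2Kw_n)$ and is bounded there by $M_n$. Apply (5) with $r=Kw_n$. On $B(z_n,2w_n)$, which supports both measures, this function differs from its Taylor polynomial of degree $N-1$ at $z_n$ by at most $(2dC_0/K)^NM_n=D^{-2N}M_n$. Consequently,
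$$|\Phi*\nu_{n+1}(x)-\Phi*\nu_n(x)|\le2D^{-N}M_n^2\le2/M_n,\qquad x\in B\setminus B_n. \tag{7}$$

*The error.* The function $u:=\Phi*\nu_{n_1}$ is a solution near $B$. Let $U:=B\cap\bigcup_{n_0\le n<n_1}B_n$. On $B\setminus U$, summing (7) gives $|u-\Phi(\cdot-z)|\le\eta$.

For $x\in U$, let $n<n_1$ be the last index with $x\in B_n$. Then $|u(x)-\Phi*\nu_{n+1}(x)|\le1$ by (7), and $x$ has distance at least $w_{n+1}$ from $\operatorname{supp}\nu_{n+1}$. Hence $|u(x)|\le1+M_{n+1}^2\le M_{n+2}$. It follows that
$$\int_U\psi(|u|)\,dx\le|B(0,4K)|\sum_{n_0\le n<n_1}w_n^d\,\psi(M_{n+2})=|B(0,4K)|\,\eta^{d-1}\sum_{n_0\le n<n_1}w_n=O(\eta^{d-1}).$$
The same sum shows $|U|=O(\eta^{d-1})$, so $\int_U\psi(|\Phi(x-z)|)\,dx\to0$ as $\eta\to0$. Altogether, $u\to\Phi(\cdot-z)$ in $L_\psi(B)$. □

For the converse we use propagation of smallness for analytic functions, due to Vessella [19]; see also [20, Thm. 4]. Applied to the bounds (5), it gives constants $C_1$ and $\theta\in(0,1)$, depending only on $Q$ and $d$, such that
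$$|u(z)|\le C_1\big(\sup_G|u|\big)^\theta\big(\sup_{B(z,3r)}|u|\big)^{1-\theta} \tag{8}$$
whenever $Q(\Delta)u=0$, $r\le1$, and the measurable set $G\subset B(z,r)$ satisfies $|G|\ge|B(z,r)|/2$. We combine this with Domar's argument [21]. Logunov and Papazov [22] used the same combination to extend Levinson's $\log\log$ theorem to elliptic equations.

**Lemma 8.** *If $S$ is finite and $J_{d-1}(\psi)<\infty$, then $F$ is not dense in $L_\psi(\mu)$ for the uniform distribution $\mu$ on $B(0,1)$.*

*Proof.* By Lemma 2, every $u\in F$ solves $\prod_{\kappa\in S}(\Delta+\kappa^2)^{d+2}u=0$. We show that $\int_{B(0,1)}\psi(|u|)\,dx\le I$ implies a bound for $|u|$ on $B(0,\frac12)$ that does not depend on $u$.

Choose $A>1$ and $m\in\mathbb{N}$ with $\beta:=\theta A^{-m}+(1-\theta)A<1$. Put $M_n:=\exp(A^n)$ and
$$V_n:=\big|\{x\in B(0,1):M_{n-m}<|u(x)|\le M_{n+1}\}\big|,$$
and define $r_n>0$ by $|B(0,r_n)|=2V_n+2^{-n}$. We have $\sum_nV_n\psi(M_{n-m})\le(m+1)I$, so Hölder's inequality gives
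$$\sum_{n\ge n_0}V_n^{1/d}\le\big((m+1)I\big)^{1/d}\Big(\sum_{n\ge n_0}\psi(M_{n-m})^{-1/(d-1)}\Big)^{1-1/d}.$$
By (2) we can fix $n_0$, independently of $u$, such that $\sum_{n\ge n_0}3r_n<\frac14$ and $C_1M_n^\beta<M_n$ for all $n\ge n_0$.

Let $n\ge n_0$, $|z|\le\frac34$ and $|u(z)|\ge M_n$. If $|u|\le M_{n+1}$ held on $B(z,3r_n)$, then $|u|\le M_{n-m}$ would hold on at least half of $B(z,r_n)$, and (8) would give $|u(z)|\le C_1M_n^\beta<M_n$. So $B(z,3r_n)$ contains a point where $|u|>M_{n+1}$. Starting from a point of $B(0,\frac12)$ with $|u|\ge M_{n_0}$, iteration would make $u$ unbounded on $B(0,\frac34)$. Hence $|u|<M_{n_0}$ on $B(0,\frac12)$.

By (5), a sequence in $F$ that converges in $L_\psi(\mu)$ is therefore uniformly Lipschitz on $B(0,\frac14)$. Its limit cannot be $\operatorname{sign}x_1$. □

*Proof (of Theorem 2).* We use Lemma 1 throughout.

*i).* If $S=\{0\}$, then $F$ consists of constants. Otherwise Lemma 7 applies.

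*iii).* Let $S$ be a set of uniqueness, and let $\nu$ be a signed measure on a ball $B$ that annihilates $F$. It then annihilates $W$, so $\hat\nu=0$ on $\Sigma$ by Lemma 2. For each unit vector $\omega$, the function $s\mapsto\hat\nu(s\omega)$ is of exponential type, is bounded on $\mathbb{R}$, and vanishes on $S$. Hence $\nu=0$, and $F$ is uniformly dense in $C(B)$. Every bounded measurable function on $B$ is then an almost sure limit of a sequence in $F$ that is uniformly bounded on $B$. By [1, Thm. 1] this gives richness for all continuous integrable Nemitski losses.

Conversely, let $G\ne0$ be entire of exponential type, bounded on $\mathbb{R}$, and zero on $S$. Multiply $G(s)$ by $G(-s)$, by $\overline{G(\bar s)}\,\overline{G(-\bar s)}$, and by the Fourier transform of a non-zero even real test function. We may thus assume that $G$ is even, and real and rapidly decreasing on $\mathbb{R}$. Then $G(|\xi|)$ extends to an entire function of exponential type on $\mathbb{C}^d$. By the Paley–Wiener theorem, $G(|\xi|)^{d+2}=\hat h(\xi)$ for a real radial test function $h\ne0$. Lemma 2 gives $\int fh\,dx=0$ for all $f\in F$. For $d\mu:=|h|\,dx/\|h\|_1$ and $g:=\operatorname{sign}h$ we obtain
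$$\int|g-f|\,d\mu\ge\int(g-f)g\,d\mu=1,\qquad f\in F. \tag{9}$$

*ii).* Necessity is Lemma 8. If $S$ is unbounded, Lemma 5 applies. If $S$ is bounded and infinite, it has an accumulation point and is therefore a set of uniqueness. □

*Proof (of Theorem 1).* *i).* A bounded gauge satisfies the assumptions of Theorem 2 *i)*, and the complement of a large ball contributes arbitrarily little to the metric of $L_\psi(\mu)$. So $S\ne\{0\}$ gives denseness for all $\mu$. Approximating a $\pm1$-valued Bayes classifier in probability then gives richness for the classification loss. Constants are rich in neither sense.

*ii).* Combine Lemmas 1, 5 and 6.

*iii).* If $S=[0,\infty)$, then $W$ contains all real Schwartz functions by Lemma 2, and hence all bounded Borel functions. Richness follows from [1, Lemma 3]. Otherwise there is a real radial Schwartz function $h\ne0$ such that $\hat h$ has compact support disjoint from $\Sigma$. Then $\int fh\,dx=0$ for all $f\in F$, and (9) holds again. □

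*Proof (of Corollary 1).* Both losses are Lipschitz in $t$, and $k$ is bounded. With probability tending to one,
$$\lambda_n\|f_T\|_H^2\le\mathcal R_{L,T}(0)\le\mathcal R_{L,\mathrm P}(0)+1.$$
On the ball of $H$ defined by this bound, symmetrization and contraction [23] show that the expected uniform deviation between the empirical and true means of $L(y,f(x))-L(y,0)$ is $O((n\lambda_n)^{-1/2})$. Comparing $f_T$ with an arbitrary fixed $f\in H$ then gives
$$\mathcal R_{L,\mathrm P}(f_T)\to\inf_{f\in H}\mathcal R_{L,\mathrm P}(f)\quad\text{in probability.}$$
So consistency for $L$ is equivalent to richness, and *ii)* follows from Theorem 1 and Lemma 1.

The ramp loss dominates the classification loss and has the same Bayes risk. This gives sufficiency in *i)*. A constant kernel produces only constant classifiers, which gives necessity. □

## References

1. Steinwart, I., Hush, D., Scovel, C.: Function classes that approximate the Bayes risk. In: Proc. COLT 2006, Springer (2006) 79–93
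2. Micchelli, C.A., Xu, Y., Zhang, H.: Universal kernels. J. Mach. Learn. Res. **7** (2006) 2651–2667
3. Carmeli, C., De Vito, E., Toigo, A., Umanità, V.: Vector valued reproducing kernel Hilbert spaces and universality. Anal. Appl. **8** (2010) 19–61
4. Sriperumbudur, B.K., Fukumizu, K., Lanckriet, G.R.G.: Universality, characteristic kernels and RKHS embedding of measures. J. Mach. Learn. Res. **12** (2011) 2389–2410
5. Said, S., Da Costa, N., Steinert, F., Mostajeran, C.: Universality of kernels on Riemannian symmetric spaces. arXiv:2608.00010 (2026)
6. Lax, P.D.: A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. Comm. Pure Appl. Math. **9** (1956) 747–766
7. Malgrange, B.: Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. Ann. Inst. Fourier **6** (1956) 271–355
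8. Shapiro, J.H.: Subspaces of $L^p(G)$ spanned by characters: $0<p<1$. Israel J. Math. **29** (1978) 248–264
9. Kozma, G., Olevskii, A.: Menshov representation spectra. J. Anal. Math. **84** (2001) 361–393
10. Aleksandrov, A.B.: Spectral subspaces of $L^p$ for $p<1$. Algebra i Analiz **19**(3) (2007) 1–75
11. Beurling, A.: Un théorème sur les fonctions bornées et uniformément continues sur l'axe réel. Acta Math. **77** (1945) 127–136
12. Hörmander, L.: The Analysis of Linear Partial Differential Operators I. 2nd edn. Springer (1990)
13. Aleksandrov, A.B.: The existence of inner functions in the ball. Mat. Sb. **118** (1982) 147–163
14. Burkholder, D.L.: Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab. **12** (1984) 647–702
15. Davies, R.O.: On accessibility of plane sets and differentiation of functions of two real variables. Proc. Cambridge Philos. Soc. **48** (1952) 215–232
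16. Keich, U.: On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb{R}^2$. Bull. London Math. Soc. **31** (1999) 213–221
17. Komlós, J.: A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar. **18** (1967) 217–229
18. Tsuji, M.: Potential Theory in Modern Function Theory. Maruzen, Tokyo (1959)
19. Vessella, S.: A continuous dependence result in the analytic continuation problem. Forum Math. **11** (1999) 695–703
20. Apraiz, J., Escauriaza, L., Wang, G., Zhang, C.: Observability inequalities and measurable sets. J. Eur. Math. Soc. **16** (2014) 2433–2475
21. Domar, Y.: On the existence of a largest subharmonic minorant of a given function. Ark. Mat. **3** (1957) 429–440
22. Logunov, A., Papazov, H.: An elliptic adaptation of ideas of Carleman and Domar from complex analysis related to Levinson's log log theorem. J. Math. Phys. **62** (2021) 061510
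23. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. J. Mach. Learn. Res. **3** (2002) 463–482
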